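# A Short Proof of Convergence and of a Stopping Criterion for Strong Separation in Normed Spaces

Claude

*Autonomous unpublished manuscript*

This note concerns the scheme of López, Wu, Ling and Qi for strongly separating two bounded sets in a real normed space by means of finite dimensional subspaces of the dual. Their main result has two parts. The optimal values converge if the subspaces eventually approximate every functional in norm, and the search can be stopped at a subspace that separates the points of the linear span of the sets. We prove each part in one paragraph, without weak\* compactness, theorems of the alternative or epiconvergence. The second part is obtained under weaker hypotheses, which allow unbounded sets. The consequences for $L_p$ spaces, $1<p<\infty$, are also derived.

*Keywords:* Strong separation, support function, semi-infinite programming, Ritz method

*Mathematics Subject Classification:* 90C48, 46A22, 90C34

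## 1. Introduction

Mathematical programming has been used to separate sets at least since the work of Mangasarian [6] and Rosen [8] on pattern recognition. Here we are interested in its use in infinite dimensional spaces.

Throughout, $F$ and $G$ are nonempty subsets of a real normed space $X$. We write $\|\cdot\|_*$ for the norm of the dual $X^*$, $\theta$ for the origin of either space, and $\mathbb B_E$ for the closed unit ball of a subspace $E\subset X^*$.

**Definition 1.1.** A functional $u\in X^*$ *strongly separates* $F$ and $G$ if $\sup_{y\in F}u(y)<\inf_{z\in G}u(z)$.

Goberna, López and Wu [3] look for such a functional through the problem

$$
\begin{array}{lll}
(P) & \text{Inf} & \beta-\alpha\\
& \text{s.t.} & u(y)+\alpha\le 0,\ y\in F,\\
& & u(z)+\beta\ge 0,\ z\in G,\\
& & u\in\mathbb B_{X^*},\ \alpha,\beta\in\mathbb R,
\end{array}
$$

whose optimal value $v(P)$ is negative exactly when strong separation is possible. López, Wu, Ling and Qi [5] fix a sequence $(E_n)_{n=1}^\infty$ of finite dimensional subspaces of $X^*$, not necessarily nested. They solve the problems $(P_n)$ in which $\mathbb B_{E_n}$ takes the place of $\mathbb B_{X^*}$, under the assumption

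$$
(C)\qquad d_*(u,E_n):=\inf_{w\in E_n}\|u-w\|_*\longrightarrow 0\quad\text{for every }u\in X^*.
$$

With $E^\perp:=\{x\in X: w(x)=0\text{ for all }w\in E\}$, their main result, [5, Proposition 2.1], reads as follows.

**Theorem 1.2.** *Let $F$ and $G$ be bounded, and let $(C)$ hold. Then $v(P_n)\to v(P)$. If, in addition,*

$$
E_{n_0}^\perp\cap\operatorname{span}(F\cup G)=\{\theta\}\tag{1}
$$

*for some $n_0$, then $v(P_1)=\dots=v(P_{n_0})=0$ implies $v(P)=0$.*

The proof of convergence in [5] obtains a minimizer from Alaoglu's theorem and observes that it has norm one when $v(P)<0$. It then approximates the minimizer from $E_n$, retracts the approximation onto the unit ball, and estimates the resulting errors. The stopping criterion comes from two arguments by contradiction and Gale's alternative theorem for semi-infinite systems [2, Corollary 3.1.1]. A proof of convergence by epiconvergence is mentioned, without details, in [5, Remark 2.3]. We know of no other published proof.

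All of these steps can be avoided. For convergence we work in the *open* unit ball. There a small perturbation of a feasible point is still feasible, so nothing has to be retracted or estimated. For the stopping criterion we write down a functional in $E_{n_0}$ that has the same objective value as a given one.

Both ideas are classical, and our contribution is only to show that they suffice for the whole theorem. The first is the density argument behind the Ritz method [4]. It is also the open-set description of set convergence and epiconvergence; see [7, Theorems 4.5 and 4.32, Proposition 7.29] and [9, Proposition 2.2, Theorem 3.7(b)] for the finite dimensional theory. The second is the factorization through $\mathbb R^m$ used in [10, Lemma 3.9]. The reformulation by support functions, and the plan of matching a functional on the two sets by an element of $E_{n_0}$, come from [5].

Section 2 contains the proof of Theorem 1.2, which uses none of the results just cited. In Section 3 we deduce the convergence and stopping results for the two algorithms of [5].

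## 2. Strong separation in a normed space

Let $\varphi:X^*\to\,]-\infty,+\infty]$ be the support function of $F-G$:

$$
\varphi(u):=\sup_{x\in F-G}u(x)=\sup_{y\in F}u(y)-\inf_{z\in G}u(z).
$$

It is positively homogeneous, and $u$ strongly separates $F$ and $G$ if and only if $\varphi(u)<0$. For fixed $u$, the infimum of $\beta-\alpha$ under the constraints of $(P)$ is $\varphi(u)$. Since $\varphi(\theta)=0$, we get

$$
v(P)=\inf_{\mathbb B_{X^*}}\varphi\ \le\ \inf_{\mathbb B_{E_n}}\varphi=v(P_n)\ \le\ 0.\tag{2}
$$

These infima are the values denoted by $v(P')$ and $v(P_n')$ in [5].

The next result contains Theorem 1.2, because $\operatorname{span}(F-G)\subset\operatorname{span}(F\cup G)$.

**Proposition 2.1.** *Let $F$ and $G$ be nonempty subsets of $X$.*

(i) *If $F$ and $G$ are bounded and $(C)$ holds, then $v(P_n)\to v(P)$.*

(ii) *If $E_{n_0}^\perp\cap\operatorname{span}(F-G)=\{\theta\}$ and $v(P_{n_0})=0$, then $v(P)=0$.*

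**Proof.** (i) The function $\varphi$ is continuous: it is a finite supremum of linear functions with the common Lipschitz constant $R:=\sup_{x\in F-G}\|x\|$. Its infimum on the open unit ball is therefore also $v(P)$. So, for any $c>v(P)$, the set

$$
U:=\{u\in X^*:\ \|u\|_*<1,\ \varphi(u)<c\}
$$

is nonempty and open. By $(C)$, applied to one point of $U$, the subspace $E_n$ meets $U$ for all large $n$. For these $n$ we have $v(P)\le v(P_n)<c$.

(ii) Let $Y:=\operatorname{span}(F-G)$, and let $s_1,\dots,s_m$ be a basis of $E_{n_0}$. By hypothesis the linear map $x\mapsto(s_1(x),\dots,s_m(x))$ from $Y$ to $\mathbb R^m$ is injective, so it has a linear left inverse. In other words, there are $e_1,\dots,e_m\in Y$ with

$$
x=\sum_{i=1}^m s_i(x)\,e_i\qquad\text{for all }x\in Y.
$$

Applying any $u\in X^*$ to this identity shows that $u$ agrees on $Y$ with $w:=\sum_{i=1}^m u(e_i)s_i\in E_{n_0}$. Hence $\varphi(u)=\varphi(w)$. Since $v(P_{n_0})=0$, the function $\varphi$ is nonnegative on $\mathbb B_{E_{n_0}}$, and by homogeneity on all of $E_{n_0}$. Thus $\varphi(u)\ge0$ for every $u\in X^*$, and $v(P)=0$. □

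**Remark 2.2.** Part (ii) needs neither boundedness nor $(C)$, and it involves only the single value $v(P_{n_0})$. Its hypothesis can be strictly weaker than (1). For example, take $X=\mathbb R^2$, $F=\{(0,1)\}$ and $G=\{(1,1)\}$, and let $E_{n_0}$ be spanned by the first coordinate functional.

**Remark 2.3.** For bounded $F$ and $G$, an error bound is available at little extra cost. Let $u\in\mathbb B_{X^*}$, $w\in E_n$ and $\delta:=\|w-u\|_*$. Then $w/(1+\delta)\in\mathbb B_{E_n}$ and $\varphi(w)\le\varphi(u)+R\delta$. Letting $\delta$ decrease to $d_*(u,E_n)$ gives

$$
v(P_n)\le\frac{\varphi(u)+R\,d_*(u,E_n)}{1+d_*(u,E_n)}.
$$

In particular, $E_n$ contains a strongly separating functional as soon as $R\,d_*(u,E_n)<-\varphi(u)$.

## 3. Strong separation in $L_p$ spaces

Let $1<p<\infty$ and $1/p+1/q=1$, and identify the dual of $L_p$ with $L_q$. The two algorithms of [5] solve $(P_1),(P_2),\dots$ in turn and stop at the first negative optimal value. They differ in the choice of the subspaces.

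**Algorithm (A).** Here $X=L_p(\mathbb X,\mathcal A,\mu)$, where $\mathcal A$ is countably generated and $\mu$ is $\sigma$-finite. Choose a countable algebra that generates $\mathcal A$ and contains a sequence of sets of finite measure covering $\mathbb X$. List its members of finite measure as $D_1,D_2,\dots$, and put $E_n:=\operatorname{span}\{\mathbf 1_{D_1},\dots,\mathbf 1_{D_n}\}$.

**Algorithm (B).** Here $X=L_p([a,b])$, and $E_n$ consists of the functions that are constant on each of the $n$ open subintervals of the uniform partition of $[a,b]$.

We first recover Propositions 3.1 and 3.2 of [5].

**Proposition 3.1.** *Let $F$ and $G$ be bounded. For both algorithms $v(P_n)\to v(P)$, and termination occurs if and only if $F$ and $G$ can be strongly separated. Suppose, moreover, that for each nonzero $h\in\operatorname{span}(F\cup G)$ there is $\ell\in E_{n_0}$ with $\int h\ell\ne0$. Then $v(P_{n_0})=0$ implies $v(P)=0$.*

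**Proof.** The last hypothesis is (1). By (2) and Proposition 2.1, it is therefore enough to verify $(C)$.

In Algorithm (A) the subspaces increase. Their union is dense in $L_q$ by the standard fact that the indicators $\mathbf 1_{D_i}$ span a dense subspace [1, proof of Proposition 3.4.5]. This gives $(C)$.

In Algorithm (B), uniform continuity gives $d_*(u,E_n)\to0$ for every continuous $u$. The continuous functions are dense in $L_q([a,b])$, and each $d_*(\cdot,E_n)$ is $1$-Lipschitz, so $(C)$ follows. □

We end with the stopping criterion for functions of bounded variation, given for $p=2$ in [5, Proposition 3.11]. Let $\mathbb V(h)$ be the supremum, over all finite partitions of $[a,b]$, of the sum of the essential oscillations of $h$ on the subintervals. It is subadditive and absolutely homogeneous.

**Proposition 3.2.** *In the setting of Algorithm* (B), *suppose that $\operatorname{span}(F\cup G)$ has an algebraic basis $\{h_i,\ i\in I\}$ such that, for some $M,\rho>0$,*

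$$
\mathbb V(h_i)\le M\quad(i\in I),\qquad \Big\|\sum_i\lambda_ih_i\Big\|_p\ge\rho\sum_i|\lambda_i|
$$

*for all finitely supported families $(\lambda_i)$. If $n_0>(b-a)(M/\rho)^p$ and $v(P_{n_0})=0$, then $v(P)=0$.*

**Proof.** By Proposition 2.1(ii), it suffices to check (1). Let $h=\sum_i\lambda_ih_i\in E_{n_0}^\perp$, and let $\omega_j$ be the essential oscillation of $h$ on the $j$th of the $n_0$ subintervals. Since $h$ has mean zero there, $|h|\le\omega_j$ almost everywhere on that subinterval. With $\kappa:=((b-a)/n_0)^{1/p}$ we obtain

$$
\rho\sum_i|\lambda_i|\le\|h\|_p\le\kappa\Big(\sum_j\omega_j^p\Big)^{1/p}\le\kappa\,\mathbb V(h)\le\kappa M\sum_i|\lambda_i|.
$$

As $\kappa M<\rho$, all the $\lambda_i$ vanish. □

**Remark 3.3.** In [5] the bound $\mathbb V\le M$ is assumed on $F\cup G$, but the proof applies it to the basis. The basis there should accordingly be understood to satisfy this bound, for instance by being chosen from $F\cup G$. Otherwise, rescaling it would make $\rho$ arbitrarily large without changing $M$.

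## References

[1] D. L. Cohn: Measure Theory, Birkhäuser, Boston (1980).

[2] M. Á. Goberna, M. A. López: Linear Semi-Infinite Optimization, Wiley, Chichester (1998).

[3] M. Á. Goberna, M. A. López, S.-Y. Wu: Separation by hyperplanes: a linear semi-infinite programming approach, in: Semi-Infinite Programming. Recent Advances, Nonconvex Optim. Appl. 57, Kluwer, Dordrecht (2001) 255–269.

[4] Encyclopedia of Mathematics: Ritz method, https://encyclopediaofmath.org/wiki/Ritz_method.

[5] M. A. López, S.-Y. Wu, C. Ling, L. Qi: A mathematical programming approach to strong separation in normed spaces, J. Convex Analysis 17 (2010) 211–227.

[6] O. L. Mangasarian: Linear and nonlinear separation of patterns by linear programming, Oper. Res. 13 (1965) 444–452.

[7] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[8] J. B. Rosen: Pattern separation by convex programming, J. Math. Anal. Appl. 10 (1965) 123–134.

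[9] J. O. Royset: Set-convergence and its application: a tutorial, arXiv:2002.09774 (2020).

[10] W. Rudin: Functional Analysis, 2nd ed., McGraw-Hill, New York (1991).
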